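# Why Do Treatment Changes Identify Causal Effects? Shorter Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber (2026) shows that a random walk in the treatment justifies three identification strategies at once, and that their moment conditions are otherwise non-nested. He also shows that treatment changes can serve as instruments, and that two-way fixed effects regression is doubly robust. This paper gives shorter proofs of all these results under the original assumptions. One conditional distribution function yields every independence statement in the random-walk model. One covariance equation yields the instrumental-variables result and both routes to double robustness. One family of examples with a triangular structure replaces the six constructions behind the non-nesting result. It also proves more, since the three moment conditions can hold or fail in any of the eight possible combinations.

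## 1 Introduction

With panel data, a researcher can regard either the level of a treatment or its change over time as the source of exogenous variation. Selection on observables and difference-in-differences (DiD) take the first view. Huber (2026) studies the second, and establishes five propositions in his main text. Under his Model A, in which the treatment follows a random walk, the assumptions behind all three strategies hold together (Propositions 1 and 3). Outside that model, their linear moment conditions are pairwise non-nested (Proposition 4). In a partially linear model, the treatment change is a valid instrument under his Model B (Proposition 2). Finally, two-way fixed effects (TWFE) regression recovers the effect if the time-constant confounder is additive in either the treatment or the outcome equation, given suitably independent shocks (Proposition 5).

As none of these is singled out as the main theorem, this paper proves all five. The original proofs, which are the only ones we know of, are already elementary. The simplification therefore lies in the number of steps and cases, and it comes from three observations.

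First, the treatment change and the treatment level differ by a shift that is known given the controls. A single distribution function thus describes the assignment of both, for every conditioning set of interest. The original argument treats changes first. It then enlarges the conditioning set in two ways, passes from the shock to the treatment level, and verifies the two remaining assumptions separately.

Second, the three moment conditions have nested conditioning sets. In suitable independent coordinates, each enlargement of the conditioning set deletes one term from a sum. Three covariances in one family of models then replace twelve covariances in six models.

Third, TWFE is unchanged when the same variable is subtracted from a unit's outcome in both periods. After such a subtraction, the two routes to double robustness and the instrumental-variables (IV) result reduce to the same equation, so that one exogeneity argument replaces three.

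The ingredients are classical. Lemma 1 below combines the weak union property of conditional independence (Dawid, 1979), which Huber also uses, with a shift. We prove it directly, by the propensity score argument of Rosenbaum and Rubin (1983). Argañaraz, de Chaisemartin, and Lei (2026) point out that random assignment of changes and of levels coincide given the baseline treatment. The use of differenced regressors as instruments in a levels equation is familiar from Arellano and Bover (1995). Related forms of double robustness appear in Arkhangelsky and Imbens (2022) and Arkhangelsky, Imbens, Lei, and Luo (2024). Juodis and Weidner (2026, Section 3.2) also remark that additivity on either the regressor or the outcome side can justify TWFE. No result from these papers or from Huber (2026) is assumed in our proofs.

Section 2 sets out the framework and the lemma. Section 3 treats Model A, Section 4 the non-nesting result, and Section 5 the IV and TWFE results. Section 6 concludes, and an appendix collects three complements.

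## 2 Causal Framework and Assumptions

We adopt the setting of Huber (2026). In period $t$, a unit has a scalar treatment $D_t$, a scalar outcome $Y_t$, and covariates $X_t$. A bar denotes a history, and $\nabla A_T=A_T-A_{T-1}$ for any variable $A$. We fix a period $T$ and abbreviate
$$X=\bar X_{T-1},$$
so that $X$ contains $\bar X_{t-1}$ for every $t\le T$. The unobservables are a time-constant confounder $U$, outcome shocks $V_t$, and treatment shocks $W_t$. Functions are measurable, conditional statements hold almost surely, and variables entering a covariance have finite conditional second moments.

The general outcome equation is
$$Y_t=\mathcal F_Y(t,\bar D_t,\bar X_{t-1},\bar V_t,U),\qquad t\le T, \tag{1}$$
with no restriction on $\mathcal F_Y$. The potential outcome $Y_T(d)$ results from replacing $D_T$ by $d$ in (1), and $\nabla Y_T(d)=Y_T(d)-Y_{T-1}$. The treatment-change strategy, selection on observables, and DiD rest, respectively, on the following conditional independence assumptions (CIA).

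**Assumption 1** (CIA-$\nabla D$). $\;Y_T(D_{T-1}+\nabla d)\perp\nabla D_T\mid X$ for each value $\nabla d$ of the treatment change.

**Assumption 2** (CIA-$D$). $\;Y_T(d)\perp D_T\mid X,\bar D_{T-1},\bar Y_{T-1}$ for each treatment level $d$.

**Assumption 3** (CIA-$\nabla Y$). $\;\nabla Y_T(d)\perp D_T\mid X,\bar D_{T-1}$ for each treatment level $d$.

All three have the form $R\perp\nabla D_T+s(C)\mid C$, where $C$ collects the controls and the shift $s(C)$ is either $0$ or $D_{T-1}$. We call a random vector $Z$ *balanced* if $Z\perp\nabla D_T\mid X$.

**Lemma 1** (Balance and shifts). *Let $Z$ be balanced, and let $R$ and $C$ be functions of $(X,Z)$, with $C$ containing $X$. Then, for every real-valued function $s$,*
$$R\perp\nabla D_T+s(C)\mid C.$$

*Proof.* Let $G(\cdot\mid X)$ be the distribution function of $\nabla D_T$ given $X$. By balance, it is also the distribution function given $(X,Z)$. Since $(X,Z)$ determines $s(C)$, we have for every real $r$
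$$\Pr\big(\nabla D_T+s(C)\le r\mid X,Z\big)=G\big(r-s(C)\mid X\big). \tag{2}$$
The right-hand side is a function of $C$ alone. By iterated expectations, it therefore equals the probability of the same event both given $(R,C)$ and given $C$. The equality of these two probabilities is the claim. ∎

## 3 The Random-Walk Model for Treatment Changes

Model A combines the outcome equation (1) with the treatment process
$$D_t=\mathcal F_D(t,\bar X_{t-1})+U+W_t\quad(t\le T),\qquad W_T=W_{T-1}+\varepsilon_T, \tag{3}$$
and the condition
$$\{U,\bar V_T,\bar W_{T-1}\}\perp\varepsilon_T\mid X. \tag{4}$$
Huber's full-history requirement $\varepsilon_T\perp\bar W_{T-1}\mid X$ is contained in (4). The next statement consists of his Propositions 1 and 3.

**Proposition 1** (Validity of the three strategies). *Under (1), (3), and (4), Assumptions 1, 2, and 3 hold, and so do*
$$\{U,\bar V_T\}\perp D_T\mid X,\bar D_{T-1},\bar Y_{T-1}\qquad\text{and}\qquad\{U,\bar V_T\}\perp D_T\mid X,\bar D_{T-1}.$$

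*Proof.* By (3), $\nabla D_T$ equals $\varepsilon_T$ plus a function of $X$, so $Z=(U,\bar V_T,\bar W_{T-1})$ is balanced by (4). Equations (3) and (1) express $\bar D_{T-1}$, $\bar Y_{T-1}$, and all the potential outcomes in Assumptions 1–3 as functions of $(X,Z)$. Each of the five claims is thus an instance of Lemma 1, with $s(C)=0$ for Assumption 1 and $s(C)=D_{T-1}$ for the other four. ∎

The proof does not distinguish selection on observables from DiD. It applies to any controls that include $(X,D_{T-1})$ and are functions of $(X,Z)$.

## 4 Comparison of the Moment Conditions

We now leave Model A and consider the partially linear model
$$Y_t=\delta_t(X)D_t+\eta_t,\qquad \eta_t=f_t(U,\bar X_{t-1},V_t), \tag{5}$$
for the moment without any independence restriction on the unobservables. Huber's conditions (IV), ($\nabla$Y), and (D) state, respectively, that the following covariances vanish:
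$$
\begin{aligned}
M_{\mathrm{IV}}&=\operatorname{Cov}(\nabla D_T,\eta_T\mid X),\\
M_{\nabla Y}&=\operatorname{Cov}(D_T,\nabla\eta_T\mid X,\bar D_{T-1}),\\
M_{D}&=\operatorname{Cov}(D_T,\eta_T\mid X,\bar D_{T-1},\bar Y_{T-1}).
\end{aligned}
$$
His Proposition 4 says that no one of these conditions implies another. The following result contains it, and shows in addition that no two of them imply the third.

**Proposition 2** (Logical independence of the moment conditions). *In model (5), the triple $(M_{\mathrm{IV}},M_{\nabla Y},M_D)$ can take any value in $\mathbb R^3$, even with a constant treatment effect and no covariates.*

*Proof.* Let $T=1$ and take $D_t=U+W_t$, the treatment process of Huber's examples, with $U,W_0,W_1$ independent standard normal. For constants $a,b,c,\delta$, set $Y_t=\delta D_t+\eta_t$ with
$$\eta_0=U-W_0,\qquad \eta_1=-aD_0+b\eta_0+cW_1.$$
This is model (5) with $V_t=\eta_t$. The variables $D_0,\eta_0,W_1$ are jointly normal and uncorrelated, hence independent, with variances $2,2,1$. In these coordinates,
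$$\nabla D_1=-\tfrac12D_0+\tfrac12\eta_0+W_1.$$
Conditioning on $D_0$ fixes the first coordinate and makes $D_1$ a constant shift of $\nabla D_1$. Conditioning on $(D_0,Y_0)$ fixes exactly the first two coordinates. Hence
$$M_{\mathrm{IV}}=a+b+c,\qquad M_{\nabla Y}=(b-1)+c,\qquad M_D=c.$$
Any prescribed triple is attained by choosing first $c$, then $b$, and then $a$. ∎

## 5 Instrumental Variables and Double Robustness

Huber considers two specializations of model (5). We state each for one outcome period $t\in\{T-1,T\}$. In both, the treatment equation applies to $\tau=T-1$ and $\tau=T$.

| | Route (i) | Route (ii) |
|---|---|---|
| Treatment $D_\tau$ | $\mathcal F_D(\tau,\bar X_{\tau-1},\bar W_\tau)+U$ | $\mathcal F_D(\tau,\bar X_{\tau-1},\bar W_\tau,U)$ |
| Residual $\eta_t$ | $f_t(U,\bar X_{t-1},V_t)$ | $g(\bar X_{t-1},V_t)+U$ |
| Independence given $X$ | $\{U,V_t\}\perp\bar W_T$ | $V_t\perp\{U,\bar W_T\}$ |

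Route (i) for $t=T$ is the partially linear version of his Model B. Parts (a) and (b) below are his Propositions 2 and 5.

**Proposition 3** (IV identification and double robustness of TWFE).

*(a) If route (i) holds for $t=T$, then $\operatorname{Cov}(\nabla D_T,\eta_T\mid X)=0$, and*
$$\delta_T(X)=\frac{\operatorname{Cov}(\nabla D_T,Y_T\mid X)}{\operatorname{Cov}(\nabla D_T,D_T\mid X)}$$
*wherever the denominator is nonzero.*

*(b) Let $\delta_{T-1}(X)=\delta_T(X)=\delta(X)$ and $\operatorname{Var}(\nabla D_T\mid X)>0$. If route (i) holds for both periods, or route (ii) holds for both periods, then $\operatorname{Cov}(\nabla D_T,\nabla\eta_T\mid X)=0$, and*
$$\beta_{\mathrm{TWFE}}(X):=\frac{\operatorname{Cov}(\nabla D_T,\nabla Y_T\mid X)}{\operatorname{Var}(\nabla D_T\mid X)}=\delta(X).$$
*In either case, $V_{T-1}\perp\bar W_T\mid X$.*

*Proof.* Put $K=0$ under route (i) and $K=U$ under route (ii). Given $X$, the variable $\eta_t-K$ is a function of the left side of the route's independence condition, and $\nabla D_T$ is a function of its right side. Thus $\eta_t-K$ is balanced, and
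$$\operatorname{Cov}(\nabla D_T,\eta_t-K\mid X)=0. \tag{6}$$
For (a), take $t=T$ and substitute $\eta_T=Y_T-\delta_T(X)D_T$. For (b), difference (6) over $t$, which removes $K$, and substitute $\nabla\eta_T=\nabla Y_T-\delta(X)\nabla D_T$. The last claim is the independence condition for $t=T-1$ with $U$ omitted. ∎

As in the original statement, independence is needed only period by period, and not jointly for $(V_{T-1},V_T)$. The argument also goes beyond the linear projection. Balance gives $E[\eta_t-K\mid X,\nabla D_T]=E[\eta_t-K\mid X]$. Under the conditions of part (b), differencing this equality yields
$$E[\nabla Y_T\mid X,\nabla D_T]=\delta(X)\nabla D_T+E[\nabla\eta_T\mid X].$$
Under either route, the conditional mean of the outcome change is therefore exactly linear in the treatment change, with slope $\delta(X)$.

## 6 Conclusion

The identification results of Huber (2026) follow from asking which variables are balanced across treatment changes. Under the random walk, the treatment history and the outcome unobservables are jointly balanced, and equation (2) validates all three strategies. In the partially linear models, the residual is balanced up to a term common to both periods. Equation (6) then gives the IV ratio when that term is zero, and the TWFE coefficient after differencing. Without such restrictions, the three moment conditions place no constraint on one another.

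## Appendix A: Complements

The proofs above do not depend on this appendix.

**A converse to Proposition 1.** Huber (2026, Section 4) leaves open whether a model weaker than Model A can deliver Assumption 1 while Assumption 2 or 3 fails. This is impossible for models that leave the period-$T$ outcome function unrestricted.

To see this, fix the distribution of $(X,U,\bar V_T,\bar D_T)$, let $Z_0=(U,\bar V_T,\bar D_{T-1})$, and suppose that Assumption 1 holds for every $\mathcal F_Y(T,\cdot)$. Choosing $Y_T(d)=\mathbf 1\{Z_0\in H\}$ for an arbitrary measurable set $H$ shows that $Z_0$ is balanced. By (1), all past and potential outcomes are functions of $(X,Z_0)$, so Lemma 1 gives Assumptions 2 and 3 for every outcome function. Ghanem, Sant'Anna, and Wüthrich (2022) use a similar device when they require parallel trends for all selection mechanisms.

**The bias of TWFE outside the two routes.** Take the treatment equation of route (ii) and the residual of route (i), so that $U$ need not be additive anywhere. Keep the common slope and positive variance of Proposition 3(b), and assume $V_t\perp\bar W_T\mid X,U$ for both periods. Then $\operatorname{Cov}(\nabla D_T,\nabla\eta_T\mid X,U)=0$, and the law of total covariance gives
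$$\beta_{\mathrm{TWFE}}(X)-\delta(X)=\frac{\operatorname{Cov}\big(E[\nabla D_T\mid X,U],\,E[\nabla\eta_T\mid X,U]\;\big|\;X\big)}{\operatorname{Var}(\nabla D_T\mid X)}. \tag{7}$$
Route (i) makes the first argument of the covariance a function of $X$ alone, and route (ii) does the same for the second. This is an omitted variable bias formula of the product type studied by Chernozhukov, Cinelli, Newey, Sharma, and Syrgkanis (2021).

In Panel A of Huber's simulations, $\nabla D_1=(\alpha-1)U+W_1-W_0$ and $\nabla\eta_1=(\gamma-1)U+X_{-1}+V_1-V_0$, with all primitives independent standard normal. Formula (7) becomes
$$\frac{(\alpha-1)(\gamma-1)}{2+(\alpha-1)^2}.$$
This equals $0$ in scenarios A1–A4, $-1/3$ in A5, and $1/3$ in A6, in agreement with the biases he reports.

**Moments.** Equation (6) uses the same moments as Huber's proof. For Proposition 3(b), it is enough that $\nabla D_T$ and $\nabla\eta_T$ have finite second moments given $X$. Clip $\eta_t-K$ to the interval $[-n,n]$, which preserves balance, and difference (6) for the clipped variables. Their difference is bounded in absolute value by $|\nabla\eta_T|$ and tends to $\nabla\eta_T$ as $n\to\infty$. Dominated convergence then gives $\operatorname{Cov}(\nabla D_T,\nabla\eta_T\mid X)=0$.
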